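# A SHORT PROOF OF THE JONGEN–MÖBERT–TAMMER THEOREM ON ITERATED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

A nonlinear program with $C^2$ data can be treated in two phases, minimizing first over $x$ and then over $y$. Suppose that the first phase has a strongly stable local minimum at which the linear independence constraint qualification holds. Jongen, Möbert and Tammer showed that a generalized strong second-order sufficient condition for the second phase then implies the strong second-order sufficient condition for the whole program. We prove this theorem, and its converse under the same assumptions, starting from the definition of strong stability. The main step is one differentiation of the envelope identity; no formula for an inverse matrix is needed. Their companion theorem on local minima, under the Mangasarian–Fromovitz constraint qualification, is obtained on the way.

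*Key words.* Nonconvex programming, iterated minimization, strong stability, second-order conditions, marginal function.

## 1. Introduction.

Let $J_1,J_2$ be finite disjoint index sets and let $f,g_j$ be $C^2$-functions. We study the problem

$$\min\{f(x,y)\mid g_j(x,y)\le 0,\ j\in J_1,\ \ g_j(y)\le 0,\ j\in J_2\},\qquad (x,y)\in\mathbb R^{n_1+n_2}.\tag{P}$$

Equality constraints are covered in Remark 3.2. Freezing $y$ gives the first phase,

$$\min_x\{f(x,y)\mid g_j(x,y)\le 0,\ j\in J_1\}.\tag{$P_y$}$$

Let $\hat x(y)$ be a continuous branch of stationary (Kuhn–Tucker) points of $(P_y)$, defined on an open neighborhood $Y$ of $\hat y$, and put $\hat x=\hat x(\hat y)$. The second phase is

$$\min\{\hat\phi(y)\mid y\in Y,\ g_j(y)\le0,\ j\in J_2\},\qquad \hat\phi(y):=f(\hat x(y),y).\tag{1.1}$$

Two questions arise.

*Problem I.* When do local minima $\hat x$ of $(P_{\hat y})$ and $\hat y$ of (1.1) combine to a local minimum of (P)?

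*Problem II.* When can the strong second-order sufficient condition (SSOSC) for (P) be read off from the two phases?

Jongen, Möbert and Tammer [7] answered both questions for $\hat x$ strongly stable in the sense of Kojima [9], under a constraint qualification in the first phase. Their main result, [7, Theorem 3.2], concerns Problem II. Its formulation has to allow for the fact that $\hat\phi$ may fail to be twice differentiable.

EXAMPLE. For $\min_x\{x^2\mid y-x\le 0\}$ we have $\hat\phi(y)=\max\{y,0\}^2$. At $\hat y=0$ the constraint is active with zero multiplier. Deleting it gives the smooth marginal function $\phi^+=0$. In general, the Hessian of such a function $\phi^+$ replaces that of $\hat\phi$.

The proof in [7] imports a second-order characterization of strong stability and a Lipschitz theorem from [9], [10]. It then inverts a bordered Hessian in terms of Moore–Penrose inverses, and computes $D^2\phi^+$ explicitly. Finally it matches the result with a Schur complement, by extending a criterion of Fujiwara, Han and Mangasarian [4]. For later work on inertia and Schur complements see [6], and for their role in decomposition algorithms see [2]. Iterated minimization with $C^{1,1}$ data is discussed in [8].

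We use none of these results. Instead we differentiate the envelope identity and multiply by tangent vectors. The unknown derivative of the multipliers drops out, and the Hessian form of (P) splits into one term for each phase. The required consequence of strong stability comes from the same lemma that settles Problem I. Apart from the implicit function theorem, only two textbook facts about a local minimum are assumed:

* Under the Mangasarian–Fromovitz constraint qualification it is a stationary point.
* If the active gradients are linearly independent, the Hessian of the Lagrangian is positive semidefinite on their orthogonal complement.

The individual devices are classical, and Remarks 2.1 and 3.1 give their sources. What we contribute is their assembly into a short and complete proof.

## 2. Problem I: Local minimality.

Derivatives $Df$, $D_xf$, $D_yf$ are row vectors. We write $\hat z=(\hat x,\hat y)$ and $J_1^0=\{j\in J_1\mid g_j(\hat z)=0\}$.

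Let $B_\delta$ be the closed ball of radius $\delta$ about $\hat x$. The stationary point $\hat x$ of $(P_{\hat y})$ is *strongly stable* [9] if there is $\delta^*>0$ with the following property. For each $\delta\in(0,\delta^*]$, every problem whose objective and constraint functions are sufficiently close to those of $(P_{\hat y})$ in $C^2(B_{\delta^*})$ has exactly one stationary point in $B_{\delta^*}$, and this point lies in $B_\delta$. Only the uniqueness will be used.

We work with the assumptions of [7]:

**(V0)** $\hat x$ is a strongly stable local minimum of $(P_{\hat y})$, and $\hat x(y)$ is a continuous branch of stationary points as in §1.

**(V1)** Some vector $v$ satisfies $D_xg_j(\hat z)v<0$ for all $j\in J_1^0$.

**(V2)** The vectors $D_xg_j(\hat z)$, $j\in J_1^0$, are linearly independent.

Note that (V2) implies (V1).

LEMMA 2.1. *Assume* (V0) *and* (V1). *Consider problems*

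$$\min_x\{F(x,p)\mid x\in M_p\},\qquad M_p=\{x\mid G_j(x,p)\le0,\ j\in J_1\},\tag{$Q_p$}$$

*where $F,G_j$ are $C^2$ in $(x,p)$ and reduce to the data of $(P_{\hat y})$ at $p=\hat p$. For $p$ near $\hat p$, let $x(p)$ be a stationary point of $(Q_p)$, depending continuously on $p$, with $x(\hat p)=\hat x$. Then there is a closed ball $V$ about $\hat x$ such that $x(p)$ minimizes $F(\cdot,p)$ on $V\cap M_p$ for all $p$ near $\hat p$.*

PROOF. For a small open ball $W\subset B_{\delta^*}$ about $\hat x$ we have:

(a) $\hat x$ minimizes $F(\cdot,\hat p)$ on $W\cap M_{\hat p}$;

(b) for $p$ near $\hat p$, every local minimum of $(Q_p)$ in $W$ equals $x(p)$.

To see (b), note that the strict inequalities $D_xG_j\,v<0$ ($j\in J_1^0$) and $G_j<0$ ($j\notin J_1^0$) persist near $(\hat x,\hat p)$. So a local minimum in $W$ satisfies the Mangasarian–Fromovitz condition and is stationary. It equals $x(p)$ by strong stability, since the data converge in $C^2(B_{\delta^*})$ as $p\to\hat p$.

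Take a closed ball $V\subset W$ about $\hat x$. For $p$ near $\hat p$ the compact set $V\cap M_p$ contains $x(p)$. Let $\bar x(p)$ minimize $F(\cdot,p)$ on this set, so that $F(\bar x(p),p)\le F(x(p),p)$. Any accumulation point $\bar x$ of $\bar x(p)$ as $p\to\hat p$ then lies in $V\cap M_{\hat p}$ and satisfies $F(\bar x,\hat p)\le F(\hat x,\hat p)$. By (a) it is a local minimum of $(Q_{\hat p})$, and by (b) it equals $\hat x$.

Thus, for $p$ near $\hat p$, the point $\bar x(p)$ is interior to $V$ and hence is a local minimum of $(Q_p)$. By (b), $\bar x(p)=x(p)$. ∎

THEOREM 2.1 ([7, Theorem 3.1]). *Assume* (V0) *and* (V1). *If $\hat y$ is a local minimum of* (1.1), *then $\hat z$ is a local minimum of* (P).

PROOF. Apply Lemma 2.1 with $p=y$. Every feasible point $(x,y)$ of (P) near $\hat z$ satisfies $f(x,y)\ge\hat\phi(y)\ge\hat\phi(\hat y)=f(\hat z)$. ∎

REMARK 2.1. The persistence of strongly stable minima is due to Kojima [9]. Minimizing over a compact neighborhood is also the idea of the proof of [7, Theorem 3.1]. The version above needs neither the properties quoted there from [9] nor an auxiliary value function on the boundary of $V$.

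## 3. Problem II: The strong second-order condition.

Throughout this section (V0) and (V2) are assumed. Then $\hat x$ has a unique multiplier $\hat u$, and we put

$$J_1^+=\{j\in J_1\mid \hat u_j>0\},\qquad L=f+\sum_{j\in J_1^+}\hat u_jg_j,\qquad H=D^2L(\hat z),\qquad A=D_x^2L(\hat z),$$

$$T_x=\{v\mid D_xg_j(\hat z)v=0,\ j\in J_1^+\}.$$

LEMMA 3.1. *The matrix $A$ is positive definite on $T_x$.*

PROOF. For $p\in\mathbb R$ consider

$$\min_x\{f(x,\hat y)-p^2\|x-\hat x\|^2\mid g_j(x,\hat y)\le0,\ j\in J_1^+,\ \ g_j(x,\hat y)\le p^2,\ j\in J_1\setminus J_1^+\}.$$

For $p=0$ this is $(P_{\hat y})$. For every $p$ the point $\hat x$ is stationary, with multiplier $\hat u$. By Lemma 2.1 with $x(p)\equiv\hat x$, it is a local minimum for some $p\ne0$. For this $p$ the active set at $\hat x$ is exactly $J_1^+$. The second-order necessary condition therefore gives $v^\top Av\ge2p^2\|v\|^2$ for all $v\in T_x$. ∎

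For each index set $K$ with $J_1^+\subset K\subset J_1^0$, consider the system

$$D_xf(x,y)+\sum_{j\in K}u_jD_xg_j(x,y)=0,\qquad g_j(x,y)=0,\quad j\in K.\tag{3.1}$$

At $y=\hat y$ it has the solution $(\hat x,(\hat u_j)_{j\in K})$, where its Jacobian with respect to $(x,u)$ is nonsingular. Indeed, a kernel vector $(v,\lambda)$ satisfies

$$v^\top A+\sum_{j\in K}\lambda_jD_xg_j(\hat z)=0,\qquad D_xg_j(\hat z)v=0,\quad j\in K.$$

Hence $v\in T_x$ and $v^\top Av=0$. Lemma 3.1 gives $v=0$, and (V2) gives $\lambda=0$.

By the implicit function theorem, (3.1) has a locally unique $C^1$ solution $(x^K(y),u^K(y))$ for $y$ near $\hat y$. Put

$$z^K(y)=(x^K(y),y),\qquad \phi^K(y)=f(z^K(y)).$$

For $K=J_1^+$ we write $z^+,u^+,\phi^+$; this $\phi^+$ is the function used in [7]. Differentiating $g_j(z^K(y))=0$ yields

$$Dg_j(z^K(y))\,Dz^K(y)=0,\qquad j\in K.\tag{3.2}$$

LEMMA 3.2. a. *For $y$ near $\hat y$ we have the envelope identity*

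$$Df(z^K(y))+\sum_{j\in K}u_j^K(y)\,Dg_j(z^K(y))=\bigl(0,\ D\phi^K(y)\bigr).\tag{3.3}$$

*In particular, $\phi^K$ is a $C^2$-function.*

b. *The function $\hat\phi$ is differentiable at $\hat y$, and $DL(\hat z)=(0,D\hat\phi(\hat y))$.*

PROOF. a. By (3.1) the left side of (3.3) has the form $(0,r(y))$, and $r$ is $C^1$. Multiply it by $Dz^K(y)$, whose lower block is the identity. By (3.2), $r(y)=Df(z^K(y))Dz^K(y)=D\phi^K(y)$.

b. For $y$ near $\hat y$, only constraints from $J_1^0$ can be active at $\hat x(y)$, and their $x$-gradients remain independent. So the multiplier of $\hat x(y)$ is unique and continuous in $y$, and its support $K$ lies between $J_1^+$ and $J_1^0$. Complementarity and the local uniqueness in (3.1) give $\hat x(y)=x^K(y)$.

Thus $\hat\phi(y)$ is always one of the finitely many numbers $\phi^K(y)$. At $\hat y$ all the functions $\phi^K$ have the value $f(\hat z)$ and, by (3.3), the derivative $D_yL(\hat z)$. The same is therefore true of $\hat\phi$. Finally, $D_xL(\hat z)=0$ by stationarity. ∎

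Given $\mu\in\mathbb R^{J_2}$, we define

$$\mathcal L=L+\sum_{j\in J_2}\mu_jg_j,\qquad \Phi=D^2\phi^+(\hat y)+\sum_{j\in J_2}\mu_jD^2g_j(\hat y),$$

$$T_y=\{\eta\mid Dg_j(\hat y)\eta=0\text{ for all } j\in J_2\text{ with }\mu_j>0\},$$

$$T=\{d=(\xi,\eta)\mid Dg_j(\hat z)d=0,\ j\in J_1^+,\ \ \eta\in T_y\}.$$

The implication (i) ⇒ (ii) below is [7, Theorem 3.2]. As there, neither strict complementarity nor a constraint qualification for the second phase is required.

THEOREM 3.1. *Assume* (V0) *and* (V2). *For every $\mu\in\mathbb R^{J_2}$ the following are equivalent.*

(i) (Generalized SSOSC for the second phase.) *The point $\hat y$ is stationary for* (1.1) *with multiplier $\mu$, and $\Phi$ is positive definite on $T_y$.*

(ii) (SSOSC for the whole problem.) *The point $\hat z$ is stationary for* (P) *with multiplier $(\hat u,\mu)$, and $D^2\mathcal L(\hat z)$ is positive definite on $T$.*

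PROOF. By Lemma 3.2b,

$$D\mathcal L(\hat z)=\Bigl(0,\ D\hat\phi(\hat y)+\sum_{j\in J_2}\mu_jDg_j(\hat y)\Bigr).$$

The feasibility, sign and complementarity conditions hold for $J_1$, and for $J_2$ they are the same in (i) and (ii). So the two stationarity statements are equivalent.

Let $d=(\xi,\eta)\in T$ and put $e=Dz^+(\hat y)\eta$. The $y$-part of $e$ is $\eta$, so $e\in T$ by (3.2). Hence $d-e=(v,0)$ with $v\in T_x$. Differentiate (3.3), for $K=J_1^+$, at $\hat y$ in the direction $\eta$:

$$e^\top H+\sum_{j\in J_1^+}\bigl(Du_j^+(\hat y)\eta\bigr)\,Dg_j(\hat z)=\bigl(0,\ \eta^\top D^2\phi^+(\hat y)\bigr).$$

The sum annihilates both $d$ and $e$, so

$$e^\top Hd=e^\top He=\eta^\top D^2\phi^+(\hat y)\eta.$$

Consequently $v^\top Av=(d-e)^\top H(d-e)=d^\top Hd-\eta^\top D^2\phi^+(\hat y)\eta$. Including the terms with $j\in J_2$, we obtain

$$d^\top D^2\mathcal L(\hat z)\,d=v^\top Av+\eta^\top\Phi\,\eta.\tag{3.4}$$

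Suppose (i) holds and $d\ne0$. Since $d=(v,0)+Dz^+(\hat y)\eta$, the vectors $v$ and $\eta$ are not both zero. So (3.4) is positive, by Lemma 3.1 and (i).

Conversely, suppose (ii) holds and $0\ne\eta\in T_y$. Take $d=Dz^+(\hat y)\eta$, a nonzero element of $T$. Then $v=0$, and (3.4) gives $\eta^\top\Phi\eta>0$. ∎

REMARK 3.1. The statement of Lemma 3.1 is Kojima's [9]. Relaxing the constraints with zero multiplier is a known device in stability theory (cf. [1, Chapter 5]). The envelope identity is classical (cf. [3]) and appears as [7, (3.2)]. Describing $\hat x(y)$ by finitely many smooth branches is likewise standard (cf. [5], [9]). Formula (3.4) is the completion of the square that underlies the Schur complement criteria of [4] and [7, Lemma 3.3]. Here the derivative of the branch $z^+$ supplies the change of variables, so that it never has to be computed.

REMARK 3.2. Equality constraints require only changes of notation. Count those of the first phase in $J_1^0$, $J_1^+$ and every $K$, and include those of the second phase in the definition of $T_y$. Their multipliers have no sign restriction. Condition (V1) becomes the usual Mangasarian–Fromovitz condition with equalities, which also persists under small changes of point and parameter. In Lemma 2.1 the set $V\cap M_p$ is still nonempty, because it contains $x(p)$. All other steps are unchanged.

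## References

[1] Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

[2] DeMiguel, V. and Nogales, F. J. (2008). On Decomposition Methods for a Class of Partially Separable Nonlinear Programs. *Math. Oper. Res.* **33** 119–139.

[3] Fiacco, A. V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press, New York.

[4] Fujiwara, O., Han, S.-P. and Mangasarian, O. L. (1984). Local Duality of Nonlinear Programs. *SIAM J. Control Optim.* **22** 162–169.

[5] Jittorntrum, K. (1984). Solution Point Differentiability without Strict Complementarity in Nonlinear Programming. *Math. Programming Stud.* **21** 127–138.

[6] Jongen, H. Th., Möbert, T., Rückmann, J. and Tammer, K. (1987). On Inertia and Schur Complement in Optimization. *Linear Algebra Appl.* **95** 97–109.

[7] Jongen, H. Th., Möbert, T. and Tammer, K. (1986). On Iterated Minimization in Nonconvex Optimization. *Math. Oper. Res.* **11** 679–691.

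[8] Klatte, D., Kummer, B. and Walzebok, R. (1989). Conditions for Optimality and Strong Stability in Nonlinear Programs without Assuming Twice Differentiability of Data. Working Paper WP-89-089, IIASA, Laxenburg.

[9] Kojima, M. (1980). Strongly Stable Stationary Solutions in Nonlinear Programs. In S. M. Robinson (Ed.), *Analysis and Computation of Fixed Points*. Academic Press, New York.

[10] Kojima, M. and Hirabayashi, R. (1980). Some Results on the Strong Stability in Nonlinear Programs. Technical Report No. 4, Dept. of Management Science and Engineering, Tokyo Institute of Technology.
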